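# One curing order for all epidemics on a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the order in which infected nodes are treated can be fixed before it is known who is infected. We show that the $n$ nodes of any connected undirected graph can be arranged in one list such that, for every set $A$, removing the nodes of $A$ in list order never creates a cut larger than twice the impedance of $A$, which is the optimum for that set. The factor 2 is best possible, and a factor $O(\log^{3/2}n)$ is achievable in randomized polynomial time.

We use the list to construct a curing policy for SIS epidemics. Consider a bounded degree graph and any initial set, and suppose that some policy with budget $r\ge1$ has an expected time to extinction $T$ that is at most polynomial in $n$. With a budget $R\ge Cr\log n$, for a suitable constant $C$, the first attempt of our policy succeeds with high probability and has expected duration $O(rT/R)$. The logarithm is necessary for this guarantee, for every list, already on a line graph with $6\le r\le n^{1/10}$.

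## 1. Introduction

When treatment for a contagion is scarce, someone has to decide who is treated first. It is convenient to decide before an outbreak, so that the order can be computed offline and announced. However, the best order depends on which nodes turn out to be infected. In this paper we study how much is lost by fixing the order in advance.

We work with the controlled SIS model of Drakopoulos, Ozdaglar and Tsitsiklis [4]. They measure the difficulty of curing a set $A$ by its *impedance* $\delta(A)$. This is the largest cut encountered when the nodes of $A$ are removed one at a time in the best order. The impedance of the whole node set is the CutWidth $W$. On bounded degree graphs, their CURE policy achieves expected time to extinction $O(n/r)$ once the budget $r$ exceeds a constant multiple of $W+\log n$. This is optimal when all nodes are infected, and they leave open the case of small initial sets.

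Their analysis rests on the inequality $\delta(A)\le c(A)+W$, where $c(A)$ is the cut of $A$. They prove it by restricting to $A$ an order that attains $W$. That order does not depend on $A$, but the guarantee is weak when $\delta(A)$ is much smaller than $W$. Our main result is that, for a suitable order, **$W$ can be replaced by $\delta(A)$ for all sets $A$ simultaneously**. Since $c(A)\le\delta(A)$, one list solves all $2^n$ impedance problems within a factor of 2.

We then turn to the stochastic problem. Given the list, a linear program encloses the initial set in a small set that is easy to cure, whenever such a set exists. Our policy cures this set in list order. Conversely, we show that such a set exists whenever *any* policy ends the epidemic quickly. On bounded degree graphs, and for polynomial extinction times, our policy therefore competes with every policy from every initial set, given a logarithmically larger budget. This answers the question about small initial sets up to that logarithm, which we show to be unavoidable for policies that follow a list.

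Fixed priority orders were studied by Scaman, Kalogeratos and Vayatis [11], whose guarantee is in terms of the width of the order on the whole graph. Yi et al. [13] approximate the impedance of a given $k$-node set within $O(\log^2k)$, and note an improvement to $O(\log^{3/2}k\log\log k)$. They compute a new order for each set. The CutWidth itself can be approximated within $\log^{1+o(1)}n$ [2]. The lower bound of [5] applies to all policies, but only to initial sets whose resistance, a variant of the impedance, is linear in $n$.

Several of our tools are borrowed. The idea of one solution that serves all subsets is known as universal approximation [7]. Our lists are the thin orderings of Johnson [8], who adapted the topological notion of thin position [12] to graph clustering. Our uncrossing steps are of the kind used for monotonicity in graph searching [3] and for linked orderings [6]. To our knowledge, the universality of thin orderings is new.

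Section 2 describes the model and Section 3 contains the combinatorial results. Section 4 presents and analyzes the policy. Section 5 compares it with arbitrary policies, and Section 6 lists some open problems.

## 2. The Model

Let $G=(V,E)$ be a connected simple undirected graph with $n\ge2$ nodes and maximum degree $\Delta$. The set of infected nodes is a right-continuous process $I_t$, started from a nonempty set $I_0$, with the following transitions.

a) A healthy node is infected at a rate equal to its number of infected neighbors.

b) An infected node $v$ recovers at rate $\rho_v(t)$.

A *policy with budget $r$* chooses the nonnegative rates $\rho_v(t)$ as a function of the history, subject to $\sum_v\rho_v(t)\le r$. The *time to extinction* is $\tau=\inf\{t:I_t=\emptyset\}$. To compare policies with different budgets we also use the *expenditure*, which is the budget multiplied by $\tau$.

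## 3. Graph theoretic results

After recalling the terminology of [4], we state the existence of universal lists. We then use them to enclose an arbitrary set in one that is easy to cure.

### 3.1. Impedance and lists

A *bag* is a subset of $V$. For disjoint bags $X,Y$, let $e(X,Y)$ be the number of edges between them. The *cut* of $X$ is $c(X)=e(X,V\setminus X)$. We will use the following standard facts.

**Proposition 1.** *For all bags $X,Y$, we have $c(X)=c(V\setminus X)\le\Delta|X|$ and*
$$c(X\cup Y)+c(X\cap Y)\le c(X)+c(Y).\tag{1}$$
*Consequently, $c(X\cup Y)$ and $c(X\setminus Y)$ are at most $c(X)+c(Y)$.*

A *crusade* from $A$ is a sequence $A=\omega_0\supset\omega_1\supset\dots\supset\omega_{|A|}=\emptyset$ that loses one node at each step. Its *width* is $\max_kc(\omega_k)$. The *impedance* $\delta(A)$ is the least width of a crusade from $A$, and $W=\delta(V)$.

An ordering of $V$ supplies a crusade from every bag.

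**Definition 1.** A *list* is an ordering $\pi=(v_1,\dots,v_n)$ of $V$. Its *tails* are the bags $U_i=\{v_{i+1},\dots,v_n\}$, for $0\le i\le n$. Its width on a bag $A$ is
$$z_\pi(A)=\max_{0\le i\le n}c(A\cap U_i).$$
The list is *$\lambda$-universal* if $z_\pi(A)\le\lambda\,\delta(A)$ for every bag $A$.

A list of small width on $V$ need not be universal. For example, attach a path of $m$ nodes to an $m\times m$ grid. List the even nodes of the path, then the odd ones, and then the grid row by row. The width on $V$ is $O(W)$. The path has impedance 1, but the width on it is of order $m$.

### 3.2. Universal lists

The remedy is to minimize all the cuts of the list, giving precedence to the larger ones.

**Definition 2.** A list is *thin* if it minimizes
$$\Phi(\pi)=\sum_{i=0}^n(n+2)^{c(U_i)}.$$

Equivalently, its cuts, sorted in decreasing order, are lexicographically minimal, as in [8]. Our main result is proved in Appendix A.

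**Theorem 1.** *Let $\pi$ be a thin list. For all bags $A\subseteq B$,*
$$z_\pi(A)\le c(A)+\delta(B).$$
*In particular, $z_\pi(V)=W$, and $\pi$ is 2-universal.*

The choice $B=V$ gives Lemma 1 of [4], and the choice $B=A$ gives universality. The proof applies verbatim to any symmetric submodular function with nonnegative integer values that vanishes on the empty set.

The constant cannot be improved, even with bounded degree and large impedances.

**Proposition 2.** *The grid with $m$ rows and $2m+3$ columns has no $\lambda$-universal list with $\lambda<2m/(m+1)$.*

*Proof:* Let $A$ consist of all columns but the last, and $A'$ of all columns but the first. Removing the columns of $A$ from right to left, each from top to bottom, shows that $\delta(A)\le m+1$. By symmetry, $\delta(A')\le m+1$.

Given a list, let $U$ be its first tail that is disjoint from one of the $2m+1$ inner columns. The other $2m$ inner columns all meet $U$. If none of them is contained in $U$, each contributes a vertical edge to $c(A\cap U)$, so $z_\pi(A)\ge2m$.

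Otherwise some inner column is contained in $U$. Suppose that it lies to the right of the column disjoint from $U$. Each row then contributes two edges to $c(A\cap U)$: one between these two columns, and one further to the right. Hence $z_\pi(A)\ge2m$. If it lies to the left, the same argument gives $z_\pi(A')\ge2m$. ∎

A thin list attains the CutWidth, so finding one is NP-hard. The next result, proved in Appendix B, provides an efficient substitute.

**Theorem 2.** *There is a randomized polynomial-time algorithm that, with high probability, returns an $O(\log^{3/2}n)$-universal list.*

### 3.3. Hulls

A bag with a large cut may lie inside a slightly larger bag of small impedance. Searching for the larger bag ordinarily involves choosing both a set and an order. A universal list removes the second choice, and the first can then be made by linear programming.

**Lemma 1.** *There is a polynomial-time algorithm that takes a list $\pi$, a bag $A$ and a number $K$, and has the following property. If some $B\supseteq A$ satisfies $z_\pi(B)\le K$, it returns a bag $H\supseteq A$ with $z_\pi(H)\le4K$ and $|H|\le2|B|$.*

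*Proof:* Minimize $\sum_vx_v$ over $x\in[0,1]^V$, subject to $x_v=1$ on $A$ and
$$\sum_{uv\in E}|x_u-x_v|\le K,\qquad \sum_{uv\in E:\ u\in U_i,\ v\notin U_i}x_u\le K\quad(0\le i\le n).$$
The indicator of $B$ is feasible, so an optimal solution has $\sum_vx_v\le|B|$.

Let $H_\theta=\{v:x_v\ge\theta\}$. Since $\int_0^1c(H_\theta)\,d\theta=\sum_{uv\in E}|x_u-x_v|$, some $\theta\in[1/2,1]$ has $c(H_\theta)\le2K$. Return $H=H_\theta$. Because $x\ge1/2$ on $H$, we have $|H|\le2|B|$ and $e(H\cap U_i,V\setminus U_i)\le2K$. Therefore
$$c(H\cap U_i)\le c(H)+e(H\cap U_i,V\setminus U_i)\le4K.\qquad∎$$

## 4. The LIST policy

We first say what it means to honor an announced order. The order binds the initial patients, while new infections may be treated at any time.

**Definition 3.** A policy *follows* $\pi$ if it allocates nothing to a node of $I_0$ until every node of $I_0$ that precedes it in $\pi$ has recovered at least once.

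Throughout this section we fix a list $\pi$ and a budget $R\ge16\Delta\log_2n$. We reserve $r$ for the budget of a competing policy.

### 4.1. Description of the policy

We keep the attempts and segments of the CURE policy. Its waiting period is replaced by the choice of a hull, and its optimal crusade by the list.

**Attempts.** Each attempt has a *hull* $H$, which contains the nodes infected at its start. The first hull is obtained from Lemma 1 with $A=I_0$ and $K=R/16$. If the linear program is infeasible, we take $H=V$. All later attempts use $H=V$. An attempt is a sequence of segments.

**Segments.** At the start of a segment, let $v$ be the first infected node on the list, and let $C$ be the set of nodes of $H$ that come after $v$. Put $D_t=I_t\setminus C$, so that initially $D_t=\{v\}$. The whole budget is allocated to some node of $D_t$ until one of the following occurs.

(i) The set $D_t$ becomes empty. If $I_t=\emptyset$, the attempt *succeeds*. Otherwise a new segment begins.

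(ii) The size of $D_t$ reaches $R/(4\Delta)$ or more. The attempt *fails*, and a new one begins.

This policy follows $\pi$. Indeed, a node of $I_0\subseteq H$ that lies outside $C$ comes no later than $v$, and all nodes before $v$ are healthy at the start of the segment.

### 4.2. Performance analysis

The analysis of one attempt is essentially the drift argument of [4]. The hull may contain healthy nodes, so we count only the infections that occur outside $C$.

**Lemma 2.** *If $z_\pi(H)\le R/4$, an attempt with hull $H$ has expected duration at most $2|H|/R$ and fails with probability at most $2/n^3$.*

*Proof:* During a segment, $|D_t|$ decreases at rate $R$ and increases at rate at most $c(C)+\Delta|D_t|\le R/2$. Hence $2^{|D_t|}$, stopped at the end of the segment, is a supermartingale starting at 2. The segment therefore ends in failure with probability at most $2\cdot2^{-R/(4\Delta)}\le2/n^4$. The node $v$ advances along the list with each segment, so there are at most $n$ segments.

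Next, $|C|+|D_t|$ is nonnegative and starts at no more than $|H|$. It does not increase when a new segment begins, since the new $C$ and $v$ lie in the old $C$. Its drift is at most $-R/2$, and optional stopping bounds the expected duration by $2|H|/R$. ∎

**Theorem 3.** *Let $\pi$ be $\lambda$-universal and $R\ge16\Delta\log_2n$. Suppose that $B\supseteq I_0$ satisfies $\delta(B)\le R/(16\lambda)$.*

*a) The first attempt succeeds with probability at least $1-2/n^3$ and has expected duration at most $4|B|/R$.*

*b) If also $R\ge4z_\pi(V)$, then $\mathbb E[\tau]\le6|B|/R$.*

*Proof:* a) We have $z_\pi(B)\le R/16$. By Lemma 1, the first hull satisfies $z_\pi(H)\le R/4$ and $|H|\le2|B|$. Now apply Lemma 2.

b) Lemma 2 also applies to every later attempt, each of which succeeds with conditional probability at least $3/4$. Together they contribute at most
$$\frac2{n^3}\cdot\frac43\cdot\frac{2n}R\le\frac2R\le\frac{2|B|}R.\qquad∎$$

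## 5. Corollaries and near-optimality of the LIST policy

Theorem 3 requires a small bag of low impedance that contains $I_0$. We show that every fast policy certifies the existence of such a bag, and then draw the consequences.

### 5.1. A bound for arbitrary policies

Fix a policy with budget $r\ge1$ and $T=\mathbb E[\tau]<\infty$. Put
$$\nu=8(n+T),\qquad L=\ln\nu.$$

The idea is as follows. If a bag is healthy at the end of a time interval, every infection inside it during the interval has been paid for by a recovery. At some moment, therefore, few edges join its infected and healthy parts. We split the bag and the interval at that moment, and recurse.

The bags that arise depend on the future, so we need estimates that hold for all bags at once. Let $N(s,t)$ count the recoveries during $(s,t]$, and let $Q_X(s,t)$ count the infections of nodes of $X$ during $(s,t]$. Let $g_X(t)=e(X\cap I_t,X\setminus I_t)$.

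**Lemma 3.** *With probability at least $1/2$, all of the following hold.*

*a) $\tau\le8T$ and $N(0,8T)\le8rT$.*

*b) $N(s,t)\le2r(t-s)+5rL$ for all $0\le s<t\le8T$.*

*c) For all bags $X$ and all integers $0\le a<b\le8T$,*
$$\int_a^bg_X(t)\,dt\le2Q_X(a,b)+(4c(X)+6)L.$$

*Proof:* a) The expected total number of recoveries is at most $rT$. By Markov's inequality, part (a) fails with probability at most $1/4$.

b) There are at most $\nu^2$ pairs of integers $0\le a<b\le8T+1$. Recoveries occur at rate at most $r$, so $\mathbb E[e^{N(a,b)}]\le e^{2r(b-a)}$. Except with probability $1/\nu$, all these pairs therefore satisfy $N(a,b)\le2r(b-a)+3L$. Rounding $s$ down and $t$ up gives the claim, because $r\ge1$ and $L>2$.

c) Infections in $X$ occur at rate at least $g_X(t)$. Hence
$$2^{-Q_X(a,t)}\exp\Big(\tfrac12\int_a^tg_X(u)\,du\Big),\qquad t\ge a,$$
is a supermartingale starting at 1. If the claimed inequality fails, its value at $b$ exceeds $\nu^{2c(X)+3}$.

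In a connected graph, the cut edges of a bag determine it up to complementation. Thus at most $2n^{2k}$ bags have cut $k$, and part (c) fails with probability at most
$$\nu^2\sum_{k\ge0}2n^{2k}\nu^{-2k-3}\le3/\nu.$$
Since $\nu\ge16$, the three failure probabilities sum to at most $1/2$. ∎

**Theorem 4.** *If a policy with budget $r\ge1$ has expected time to extinction $T<\infty$ from $I_0$, then some bag $B\supseteq I_0$ satisfies*
$$|B|\le8rT,\qquad\delta(B)\le305\,\Delta rL.$$

*Proof:* Fix a sample path with the properties in Lemma 3. We construct a binary tree of *cells* $(X,s,t)$, with root $(V,0,8T)$. A cell whose length $t-s$ is less than $100L$ is a leaf. Otherwise, let $u$ minimize $g_X$ over the middle third of $[s,t]$. The children are
$$(X\setminus I_u,\,s,\,u)\qquad\text{and}\qquad(X\cap I_u,\,u,\,t).$$
Every cell satisfies $X\cap I_t=\emptyset$, and also $X\subseteq I_s$ if $s>0$.

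The *price* of a non-leaf cell is $g_X(u)$, the number of edges between the bags of its children. The *load* of a cell is the total price of its proper ancestors. Each edge leaving $X$ is counted in the price of a proper ancestor, so $c(X)$ is at most the load.

We claim that every load is at most $K=100rL$. Consider a non-leaf cell of length $d$ with $c(X)\le K$. Its middle third contains an interval $[a,b]$ with integer endpoints and length at least $d/3-2\ge d/4$. Since $X$ is healthy at time $t$, each infection in $X$ during $(a,b]$ is followed by a distinct recovery by time $t$. Thus $Q_X(a,b)\le N(s,t)$. By parts (b) and (c) of Lemma 3, the price is at most
$$\frac4d\big(4rd+10rL+(4K+6)L\big)\le17r+\frac{16KL}d.\tag{2}$$

Along a branch, each length is at most $2/3$ of the preceding one. A cell therefore has at most $L/\ln(3/2)\le2.5L$ proper ancestors, and the reciprocals of their lengths sum to at most $3/(100L)$. If these ancestors have load at most $K$, then (2) bounds the load of the cell by $42.5\,rL+0.48K\le K$. The claim follows by induction on the depth.

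Let $(X_j,s_j,t_j)$, $j=1,\dots,p$, be the leaves in chronological order. Their bags partition $V$, and the intervals $(s_j,t_j]$ partition $(0,8T]$. Define
$$B=(X_1\cap I_0)\cup X_2\cup\dots\cup X_p\supseteq I_0.$$
Every node of $B\cap X_j$ is infected at $s_j$ and healthy at $t_j$. Hence $|B\cap X_j|\le N(s_j,t_j)\le205rL$, and $|B|\le N(0,8T)\le8rT$.

Finally, remove the nodes of $B$ leaf by leaf, in chronological order. Each bag of this crusade has the form $P\cup Y_j$, where $P\subseteq B\cap X_j$ and $Y_j=X_{j+1}\cup\dots\cup X_p$. An edge leaving $Y_j$ is counted in the price of the lowest common ancestor of the leaves containing its endpoints. The leaves below any cell are consecutive, so this cell is also an ancestor of leaf $j$. Thus $c(Y_j)\le K$, and
$$c(P\cup Y_j)\le205\Delta rL+K\le305\Delta rL.\qquad∎$$

### 5.2. Consequences and examples

Let $T^*(I_0,r)$ be the infimum of $\mathbb E[\tau]$ over policies with budget $r$. Let $m(I_0,K)$ be the least size of a bag $B\supseteq I_0$ with $\delta(B)\le K$, or infinity if there is none.

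**Corollary 1.**

*a) Let $\pi$ be $\lambda$-universal. Suppose that some policy with budget $r\ge1$ has expected time to extinction $T<\infty$ from $I_0$, and that*
$$R\ge5000\,\lambda\Delta r\ln\big(8(n+T)\big).$$
*Then the first attempt of the LIST policy succeeds with probability at least $1-2/n^3$ and has expected duration at most $32rT/R$.*

*b) If in addition $R\ge4\lambda W$, then the LIST policy satisfies $R\,\mathbb E[\tau]\le48\,rT$.*

*c) In the regime of [4], namely $r\ge4W$ and $r\ge16\Delta\log_2n$, every nonempty $I_0$ satisfies*
$$\frac{m(I_0,\,1525\Delta r\ln n)}{8r}\le T^*(I_0,r)\le\frac{6\,m(I_0,\,r/32)}r.$$

*Proof:* For (a) and (b), apply Theorem 3 to the bag from Theorem 4, noting that $z_\pi(V)\le\lambda W$.

For (c), take a thin list and $R=r$. The upper bound is Theorem 3(b). Repeated attempts with hull $V$ show that $T^*\le8n/(3r)<n$. For the lower bound it therefore suffices to apply Theorem 4 to policies with $T\le n$, for which $L\le5\ln n$. ∎

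The list depends only on $G$, and the policy does not need to know $r$ or $T$. For bounded $\Delta$ and polynomial $T$, the budget ratio in part (a) is $O(\log n)$ with a thin list. It is $O(\log^{5/2}n)$ with the list of Theorem 2, in which case all computations take polynomial time.

As an example, let $I_0$ be any subset of an $s\times s$ subsquare of a square grid. The subsquare has impedance at most $4s$. With a thin list and $R\ge\max\{128s,64\log_2n\}$, the first attempt succeeds with high probability and has expected duration at most $4s^2/R$, wherever the subsquare lies. The guarantee of [4] requires a budget of order $\sqrt n$ and gives time $O(n/R)$.

Our last result, proved in Appendix C, shows that a fixed order does cost a logarithm. Whatever the list, it can be made to spend time on one large cluster while many small ones grow.

**Theorem 5.** *Let $G$ be the line graph (path) with $n$ nodes, with $n$ sufficiently large. Let $\pi$ be any list and let $6\le r\le n^{1/10}$. There is an initial set $I_0$, with $T^*(I_0,r)<n$, from which every policy that follows $\pi$ with a budget $R\in[r,r\ln n]$ satisfies*
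$$R\tau\ge\tfrac16\,n^{r/(200R)}\cdot r\,T^*(I_0,r)$$
*with probability $1-o(1)$, uniformly over these choices.*

Thus a constant-factor increase in the budget leaves a polynomial loss. Matching the optimal expenditure within a constant requires $R=\Omega(r\log n)$. The choice $r=32\log_2n$ places this example within the regime of [4].

## 6. Conclusions

In the deterministic problem, the worst-case price of fixing the curing order in advance is exactly 2. In the stochastic problem, with bounded degree and polynomial extinction times, the worst-case increase in budget needed to match the optimal expenditure within a constant is of order $\log n$.

Several questions remain. If only the time to extinction is to be matched, Theorem 5 gives a budget ratio $\Omega(\log n/\log\log n)$, slightly short of our upper bound. The proof of Theorem 1 uses the symmetry of the cut, and we do not know whether directed graphs have $O(1)$-universal lists. It would also be interesting to know whether every approximation algorithm for the CutWidth can be made universal with only a constant loss.

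## Appendix A. Proof of Theorem 1

Suppose that $A\subseteq B$ and that some tail $U=U_i$ satisfies $c(A\cap U)>c(A)+\delta(B)$. We construct a list with a smaller value of $\Phi$.

Choose $Y$ with minimum cut subject to $U\subseteq Y\subseteq U\cup B$. Choose $Z$ with minimum cut subject to $U\setminus B\subseteq Z\subseteq U$. Since $U\cup A$ is a candidate for $Y$, Eq. (1) gives
$$c(Y)\le c(U)+c(A)-c(A\cap U)<c(U)-\delta(B).\tag{3}$$
In particular $c(U)>0$, so $0<i<n$.

Let $\omega_0=B,\dots,\omega_{|B|}=\emptyset$ be an optimal crusade from $B$. We run it *backwards*, as the middle one of the following three sequences:

(i) $U_j\cup Y$, for $j=0,\dots,i-1$;

(ii) $(Y\setminus\omega_k)\cup Z$, for $k=|B|,\dots,0$;

(iii) $U_j\cap Z$, for $j=i+1,\dots,n$.

Sequence (ii) starts at $Y=U_i\cup Y$. It ends at $Z=U_i\cap Z$, because $Y\setminus B=U\setminus B\subseteq Z$. The concatenation therefore decreases from $V$ to $\emptyset$ and loses at most one node at each step. After deleting repetitions, it is the sequence of tails of a list $\pi'$.

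We bound the cuts in each sequence. For $j<i$, the bag $U_j\cap Y$ is a candidate for $Y$, so
$$c(U_j\cup Y)\le c(U_j)+c(Y)-c(U_j\cap Y)\le c(U_j).$$
For $j>i$, the bag $U_j\cup Z$ is a candidate for $Z$, so
$$c(U_j\cap Z)\le c(U_j)+c(Z)-c(U_j\cup Z)\le c(U_j).$$
For sequence (ii), write $P=Y\setminus\omega_k$. Since $P\supseteq U\setminus B$, the bag $P\cap Z$ is a candidate for $Z$. Using Proposition 1 and Eq. (3),
$$c(P\cup Z)\le c(P)+c(Z)-c(P\cap Z)\le c(P)\le c(Y)+\delta(B)<c(U).$$

Let $q=n+2$. The tails of $\pi'$ that occur in (i) or (iii) contribute at most $\sum_{j\ne i}q^{c(U_j)}$ to $\Phi(\pi')$. There are at most $n+1$ other tails, each with cut at most $c(U)-1$. Hence
$$\Phi(\pi')\le\Phi(\pi)-q^{c(U)}+(n+1)q^{c(U)-1}<\Phi(\pi),$$
which contradicts thinness.

The last two assertions of the theorem follow by taking $A=B=V$, and by taking $B=A$ and using $c(A)\le\delta(A)$. ∎

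## Appendix B. Proof of Theorem 2

We partition the graph recursively, as in [9]. We make each separator well linked, an idea used for hierarchical decompositions in [10], and show that such a separator has few edges touching any bag of small impedance.

We use the following form of the theorem of Arora, Rao and Vazirani [1]. Let $G[S]$ be connected, let $c_S$ be its cut function, and let $\mu$ be polynomially bounded nonnegative integer weights on $S$. A randomized polynomial-time algorithm finds a set $X\subseteq S$ for which
$$\frac{c_S(X)}{\min\{\mu(X),\mu(S\setminus X)\}}\tag{4}$$
is within a factor $\alpha=O(\sqrt{\log n})$ of its minimum. A zero denominator makes the ratio infinite. (Node weights reduce to the uniform case in the standard way, by attaching pendant nodes with edges of large capacity.) By repetition, all of our polynomially many calls succeed with high probability.

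**One separator.** Let $G[S]$ be connected, with $|S|\ge2$. Call a set $F$ of its edges *balanced* if each component of $G[S]-F$ has at most $|S|/2$ nodes. Start with $F$ equal to the set of all its edges.

Let $\mu(v)$ be the number of edges of $F$ at $v$, and run the algorithm. Suppose that it returns a set $X$ whose ratio (4) is less than $1/2$. By complementing, we may assume that $|X|\le|S|/2$. Delete from $F$ all edges touching $X$, and then add all edges between $X$ and $S\setminus X$.

The new set is balanced, because each new component lies inside $X$ or inside an old component. It is also smaller, because at least $\mu(X)/2>c_S(X)$ edges were deleted. After at most $|E|$ repetitions, the returned ratio is at least $1/2$. We then have a balanced set $F_S$ whose weights satisfy
$$\min\{\mu(X),\mu(S\setminus X)\}\le2\alpha\,c_S(X)\qquad\text{for all }X\subseteq S.\tag{5}$$

We claim that at most $(4\alpha+2)\delta(A)$ edges of $F_S$ touch any given bag $A$. It suffices to bound $\mu(A\cap S)$. Take an optimal crusade $(\omega_k)$ from $A$, and put $X_k=\omega_k\cap S$ and $\theta=2\alpha\delta(A)$. Note that $c_S(X_k)\le c(\omega_k)\le\delta(A)$.

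If $\mu(X_0)\le\theta$, we are done. Otherwise let $k$ be the last index with $\mu(X_k)>\theta$. Then $\mu(X_{k+1})\le\theta$, and (5) gives $\mu(S\setminus X_k)\le\theta$. The node $v$ removed at this step satisfies
$$\mu(v)\le c(\{v\})\le c(\omega_k)+c(\omega_{k+1})\le2\delta(A).$$
Thus $\mu(S)\le2\theta+2\delta(A)$, which proves the claim.

**The list.** Start with the piece $S=V$. If $|S|\ge2$, compute $F_S$, list each component of $G[S]-F_S$ recursively, and concatenate these lists. Every piece is then an interval of the final list.

An edge between $U_i$ and its complement belongs to $F_S$, where $S$ is the smallest piece containing both of its endpoints. This piece contains $v_i$ and $v_{i+1}$. Since sizes at least halve at each level, there are at most $\log_2n$ such pieces. By the claim,
$$c(A\cap U_i)\le c(A)+e(A\cap U_i,V\setminus U_i)\le\big(1+(4\alpha+2)\log_2n\big)\delta(A).\qquad∎$$

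## Appendix C. Proof of Theorem 5

Let $M=\lceil n^{3/10}\rceil$ and $k=\lfloor(r/30)\ln n\rfloor$. For large $n$, we have $k\ge(r/40)\ln n$, and the line contains $k+1$ disjoint intervals of $\lceil n^{4/5}\rceil$ nodes. We call them *blocks*.

Mark $M$ consecutive nodes in each block, and call the one that comes last in $\pi$ the *pivot* of the block. Number the blocks $0,\dots,k$ so that block 0 has the earliest pivot. Let $I_0$ consist of the marked nodes of block 0 and the pivots of the other blocks. In $\pi$, these $M$ nodes all precede these $k$ pivots.

**A fast policy.** Make the $k$ pivots into classes $1,\dots,k$, and the other $M$ infected nodes into class $k+1$. A newly infected node joins the class of its left neighbor if that neighbor is infected, and the class of its right neighbor otherwise. Allocate the budget $r$ to the leftmost node of the first nonempty class. Each class remains an interval, grows at rate at most 3, and stays empty once it is empty.

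Let $h_j$ be the expected time at which classes $1,\dots,j$ are all empty, with $h_0=0$. Let $s_j$ be the initial size of class $j$. When its turn comes, class $j$ has expected size at most $s_j+3h_{j-1}$. Its drift is then at most $3-r\le-r/2$. Hence
$$h_j\le h_{j-1}+\frac2r(s_j+3h_{j-1}).$$
It follows that $1+3h_k\le(1+6/r)^k\le n^{1/5}$, and
$$T^*(I_0,r)\le h_{k+1}\le2h_k+2M/r\le3M/r.\tag{6}$$

**Policies that follow the list.** Let $t_0=M/(4R)$, so that $t_0\ge n^{1/5}/(4\ln n)$. For $j=1,\dots,k$, let $\sigma_j$ be the first time that block $j$ is entirely healthy or entirely infected. Let $Q_j(t)$ count the infections in that block up to time $t$. Before $\sigma_j$, these occur at rate at least 1.

The processes $2^{N(0,t)}e^{-Rt}$ and $2^{-Q_j(t)}e^{t/2}$, the latter stopped at $\sigma_j$, are nonnegative supermartingales starting at 1. By the maximal inequality, except with probability $(k+1)e^{-t_0/7}=o(1)$,
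$$N(0,t)\le2Rt\quad(t\ge t_0),\qquad Q_j(t)\ge t/2\quad(t_0\le t\le\sigma_j,\ 1\le j\le k).\tag{7}$$
Assume (7). We may also assume that $\tau<\infty$. Since $N(0,t_0)<M$ and the policy follows $\pi$, none of the $k$ pivots recovers by time $t_0$. In particular, $\tau>t_0$.

If some block becomes entirely infected, then $2R\tau\ge N(0,\tau)\ge n^{4/5}\ge Mn^{r/(200R)}$.

Otherwise, each block $j\ge1$ is healthy at the time $\sigma_j\in(t_0,\tau]$. Renumber these blocks so that $\sigma_1\le\dots\le\sigma_k$. By time $\sigma_j$ there have been at least $M$ recoveries in block 0, and at least $\sigma_i/2$ recoveries in block $i$ for each $1\le i\le j$. With $y_j=2M+\sigma_1+\dots+\sigma_j$, Eq. (7) gives $4R\sigma_j\ge y_j\ge y_{j-1}$. Thus $y_j\ge(1+1/(4R))\,y_{j-1}$, and
$$2R\tau\ge\frac{y_k}2\ge Me^{k/(5R)}\ge Mn^{r/(200R)}.$$
In both cases, the theorem follows from (6). ∎

## References

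[1] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56(2), 2009.

[2] N. Bansal, D. Katzelnick, and R. Schwartz. Almost logarithmic approximation for cutwidth and pathwidth. arXiv:2311.15639, 2023.

[3] D. Bienstock and P. Seymour. Monotonicity in graph searching. *Journal of Algorithms*, 12(2):239–245, 1991.

[4] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis. An efficient curing policy for epidemics on graphs. arXiv:1407.2241, 2014.

[5] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis. When is a network epidemic hard to eliminate? *Mathematics of Operations Research*, 42(1), 2017.

[6] A. C. Giannopoulou, M. Pilipczuk, J.-F. Raymond, D. M. Thilikos, and M. Wrochna. Cutwidth: obstructions and algorithmic aspects. arXiv:1606.05975, 2016.

[7] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*, 2005.

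[8] J. Johnson. Topological graph clustering with thin position. arXiv:1206.0771, 2012.

[9] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[10] H. Räcke, C. Shah, and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. In *SODA*, 2014.

[11] K. Scaman, A. Kalogeratos, and N. Vayatis. What makes a good plan? An efficient planning approach to control diffusion processes in networks. arXiv:1407.4760, 2014.

[12] M. Scharlemann and A. Thompson. Thin position for 3-manifolds. *Contemporary Mathematics*, 164:231–238, 1994.

[13] Y. Yi, L. Shan, S. Wang, P. E. Paré, and K. H. Johansson. Dynamic curing and network design in SIS epidemic processes. arXiv:2211.06028, 2022.
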